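# SINGULAR SETS OF SOLUTIONS TO THE BASIC PROBLEM IN THE CALCULUS OF VARIATIONS UNDER CONDITIONS OF BERNSTEIN TYPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the minimization of
$$J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$
over absolutely continuous arcs with fixed endpoints. The Lagrangian is $C^2$ and satisfies $L_{vv}>0$ and $L\ge\theta(|v|)$, where $\theta\ge 0$ is smooth, even and superlinear, with $\theta''>0$. Write the Euler–Lagrange equation as $\ddot x=F(t,x,\dot x)$. Clarke and Vinter proved that solutions are $C^2$ if $\theta$ has order $p>1$ and $|F|\le c(1+|v|)^{p+1}$.

For every positive continuous $\varphi$ we determine which closed sets can be the singular set of a solution when $|F|\le\varphi(|v|)$ everywhere. Singular solutions, and the Lavrentiev phenomenon, occur in this class if and only if $\int^\infty\theta/\varphi<\infty$. When $\theta$ and $\varphi$ have orders $p$ and $m+1$, a nonempty closed null set occurs if and only if $m>p$ and its gap lengths satisfy $\sum\ell_j^{1-p/m}<\infty$. If $L$ is also required to have growth $p$ from above, the sets that occur are those of upper box dimension less than $1-p/m$. In particular the exponent $p+1$ cannot be raised, even for smooth scalar Lagrangians with standard growth and ellipticity.

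**1. Introduction.** Let $L:[a,b]\times R^n\times R^n\to R$ and points $A,B\in R^n$ be given. We write (P) for the problem of minimizing
$$J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt$$
over the absolutely continuous functions (*arcs*) with $x(a)=A$ and $x(b)=B$. Such arcs are called *admissible*. The *singular set* of an arc consists of the points of $[a,b]$ near which it is not Lipschitz.

For smooth superlinear Lagrangians with $L_{vv}>0$, the singular set of a solution is closed and has measure zero. This is due to Tonelli when $n=1$, and to Clarke and Vinter [5] in general and under much weaker hypotheses. Ball and Mizel [1] showed that the set can be nonempty. Davie [9] showed that it can be any closed null set. His examples display the Lavrentiev phenomenon: the infimum of $J$ over admissible Lipschitz arcs exceeds the minimum. Gratwick [11], using methods of [7], realized every closed null set with prescribed superlinear coercivity and without the Lavrentiev phenomenon. Sychev [14] gave singular examples under standard growth conditions.

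One classical way of excluding singularities is to restrict the *Bernstein function*
$$F:=L_{vv}^{-1}(L_x-L_{vt}-L_{vx}v),$$
which is the right side of the Euler–Lagrange equation solved for $\ddot x$. Conditions of this kind originate with Bernstein [2] and Nagumo [13]; for their place among other regularity criteria see [4, 5]. Clarke and Vinter obtained two results of this type.

(a) If $L$ is coercive of order $p=1+\alpha$ and $F$ grows at most like $|v|^{2+\alpha}$, then the singular set is empty [5, Corollary 3.4].

(b) If $|F|\le c_1(|v|+c_2)^{m+1}$ with $m>1$, then every singular solution satisfies [5, Proposition 3.4]
$$\int_a^b|\dot x|\,dt\ \ge\ (mc_1)^{-1/m}\frac{m}{m-1}(b-a)^{1-1/m}-c_2(b-a).\tag{1.1}$$

Both proofs use the bound on $F$ only along the solution. A bound valid at every $(t,x,v)$ is a differential inequality for $L$ itself, and one might expect it to yield more. We therefore ask whether the exponent in (a) or the estimate (1.1) can be improved under a global bound, and which singular sets are possible when (a) does not apply. To our knowledge the constructions cited above leave these questions open. Those of Davie and Gratwick prescribe no bound on $F$.

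Our first aim is to answer them for arbitrary rates of growth. Theorem 2.1 gives a necessary and sufficient condition for a closed set to be the singular set of a solution when $L\ge\theta(|v|)$ and $|F|\le\varphi(|v|)$. It also gives the infimum of the cost of such a solution. Necessity follows from the comparison argument of [5, §3.4]; the new part is the construction proving sufficiency. As consequences, the exponent in (a) is optimal for every $\alpha\ge0$, and (1.1) is optimal for $c_1,c_2>0$ and $b-a\le(mc_1c_2^m)^{-1}$.

Our second aim is to treat Lagrangians that are comparable to $1+|v|^p$ from above as well as from below. The Lavrentiev phenomenon is then impossible, and a different construction is needed. For polynomially bounded $F$ we again find all possible singular sets (Theorem 3.1). They form a strictly smaller family, but the critical exponent is the same.

We now fix the hypotheses. Throughout, $\theta:R\to[0,\infty)$ is even and $C^\infty$, with $\theta''>0$ and $\theta(r)/r\to\infty$ as $r\to\infty$. The function $\varphi:[0,\infty)\to(0,\infty)$ is continuous. The following are to hold at every $(t,x,v)$.

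- (H1) $L$ is $C^2$ and $L_{vv}$ is positive definite.
- (H2) $L(t,x,v)\ge\theta(|v|)$.
- (H3) $|F(t,x,v)|\le\varphi(|v|)$.

We use two facts from [5, Theorem 2.1 and Proposition 3.2], valid under (H1) and (H2).

- (R1) Problem (P) has a solution. The singular set of any solution $x$ is closed and null. Off that set, $x$ is $C^2$ and $\ddot x=F(t,x,\dot x)$. At each singular point $t_0$ one has $|x(t)-x(t_0)|/|t-t_0|\to\infty$ as $t\to t_0$.
- (R2) A solution along which $L_x$ is summable is Lipschitz.

The method of §2 rests on a linearity observation. For $n=1$ put
$$\mathcal BL:=L_x-L_{vt}-vL_{vx}.$$
Then (H3) reads $|\mathcal BL|\le\varphi(|v|)L_{vv}$, and this inequality is preserved by sums and positive multiples. We may therefore add penalties of any size to $\theta$, provided that each satisfies the inequality. As in Manià's example [12] and Davie's theorem, the penalties force a Lipschitz arc to cross an expensive region. In §3 we use instead a calibration, following [7, 11].

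We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and $s_+=\max\{s,0\}$. The letter $C$ denotes positive constants that may change from line to line.

## 2. The characterization theorem.

2.1. *Statement of the result.* Define
$$T(r):=\int_r^\infty\frac{ds}{\varphi(s)},\qquad V(s):=\inf\{r\ge0:T(r)\le s\},$$
with $\inf\emptyset=\infty$ and $\theta(\infty)=\infty$. Thus $V(s)$ is the least speed from which infinite speed can be reached in time $s$ with acceleration bounded by $\varphi$. The function $V$ is nonincreasing, $V(0)=\infty$, and $V\equiv\infty$ if $T(0)=\infty$.

For a nonempty closed set $E\subset[a,b]$, let $d(t)$ be the distance from $t$ to $E$, and put
$$I(E):=\int_a^b\theta\big(V(d(t))\big)\,dt.$$
The components of $[a,b]\setminus E$ are called the *gaps* of $E$.

**THEOREM 2.1.** *Let $E$ be a nonempty closed subset of $[a,b]$.*

(i) *Let $n\ge1$, let $L$ satisfy* (H1)–(H3)*, and let $x$ be a solution to* (P) *with singular set $E$. Then*
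$$|\dot x(t)|\ge V(d(t))\quad\text{for } t\notin E.\tag{2.1}$$
*Consequently $I(E)\le J(x)<\infty$.*

(ii) *Suppose that $I(E)<\infty$, and let $\varepsilon,\Gamma>0$. Then there is a problem* (P) *with $n=1$, whose Lagrangian is $C^\infty$ and satisfies* (H1)–(H3)*, such that every solution $x$ has the following properties:*

(a) *its singular set is exactly $E$;*

(b) *$J(x)\le I(E)+\varepsilon$ and $\int_a^b|\dot x|\,dt\le\int_a^bV(d(t))\,dt+\varepsilon$;*

(c) *$J(y)\ge J(x)+\Gamma$ for every admissible Lipschitz arc $y$.*

The same $\theta$ and $\varphi$ appear in both parts, with no loss of constants. We record some consequences before giving the proof.

**COROLLARY 1.** *The following are equivalent:*

(i) *$\int_0^\infty\theta(r)/\varphi(r)\,dr=\infty$;*

(ii) *every solution of every problem satisfying* (H1)–(H3) *is $C^2$;*

(iii) *no problem satisfying* (H1)–(H3) *displays the Lavrentiev phenomenon.*

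PROOF. For any nonempty $E$, the set $\{t\in[a,b]:d(t)<\delta\}$ has measure at least $\min\{\delta,b-a\}$. Hence
$$I(E)\ge I(\{b\})=\int_0^{b-a}\theta(V(s))\,ds.$$
By the theorem, each of (ii) and (iii) is equivalent to the divergence of this integral. If $T(0)=\infty$, it diverges and (i) holds. Otherwise the substitution $s=T(r)$ gives $\int_0^{T(0)}\theta(V(s))\,ds=\int_0^\infty\theta/\varphi$. $\square$

Let $\overline{\dim}_B$ denote upper box dimension. If $d^{-\mu}$ is summable on $[a,b]$ for some $\mu>0$, then $\{d<\delta\}$ has measure $O(\delta^\mu)$. Therefore
$$\int_a^b d^{-\mu}\,dt<\infty\quad\Longrightarrow\quad\overline{\dim}_BE\le1-\mu.\tag{2.2}$$

**COROLLARY 2.** *Let $\theta(r)=\langle r\rangle^p$ and $\varphi(r)=c(1+r)^{m+1}$, where $p>1$ and $c,m>0$. A nonempty closed set $E$ is the singular set of a solution to some problem satisfying* (H1)–(H3) *if and only if $m>p$, $E$ is null, and the lengths $\ell_j$ of its gaps satisfy*
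$$\sum_j\ell_j^{\,1-p/m}<\infty.\tag{2.3}$$
*For $m>p$, all these sets have upper box dimension at most $1-p/m$, and some have Hausdorff dimension $1-p/m$.*

PROOF. Here $V(s)=((cms)^{-1/m}-1)_+$. So $I(E)$ is finite exactly when $d^{-p/m}$ is summable. Integration over each gap gives the criterion, and (2.2) gives the upper bound.

Put $s=1-p/m$. Take the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length
$$\lambda_k=(b-a)\big(2^{-k}(k+1)^{-2}\big)^{1/s}.$$
It is null, and $\sum\ell_j^s\le\sum2^k\lambda_k^s<\infty$. Give each interval of generation $k$ the mass $2^{-k}$. For any $s'<s$, an interval of length between $\lambda_{k+1}$ and $\lambda_k$ then has mass at most $3\cdot2^{-k}\le C\lambda_{k+1}^{s'}$. By the mass distribution principle the Hausdorff dimension is at least $s$. $\square$

Taking $p=1+\alpha$, we see that the exponent $2+\alpha$ in [5, Corollary 3.4] cannot be increased when $\alpha>0$. For $\alpha=0$ the same follows by taking any $m>1$ and $p\in(1,m)$.

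**COROLLARY 3.** *Let $c_1,c_2>0$, $m>1$ and $b-a\le(mc_1c_2^m)^{-1}$. Consider all problems satisfying* (H1)*,* (H2) *for some $\theta$, and the global bound $|F|\le c_1(|v|+c_2)^{m+1}$. The infimum of $\int_a^b|\dot x|\,dt$ over their singular solutions equals the right side of* (1.1).

PROOF. For $0<s\le b-a$ we have $V(s)=(mc_1s)^{-1/m}-c_2$, so the right side of (1.1) is $\int_0^{b-a}V(s)\,ds$. It is a lower bound by (2.1) and the first observation in the proof of Corollary 1. For the reverse inequality apply Theorem 2.1(ii) with $E=\{b\}$ and $\theta(r)=\langle r\rangle^p$, where $1<p<m$. $\square$

2.2. *The lower bound and a reference arc.* We first prove part (i). Let $t\notin E$, and let $t_0$ be a nearest point of $E$. By (R1), $\dot x$ is $C^1$ and unbounded on the half-open interval from $t$ to $t_0$. Put $G(r)=\int_0^r ds/\varphi(s)$. On that interval $G(|\dot x|)$ is locally Lipschitz, and by (H3) its derivative has modulus at most $1$. Passing to the limit along points at which $|\dot x|\to\infty$, we obtain
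$$T(|\dot x(t)|)\le|t-t_0|=d(t).$$
This gives (2.1). Now (H2) yields $I(E)\le J(x)$, and $J(x)$ is finite by comparison with the affine admissible arc.

For the rest of §2 we assume $I(E)<\infty$ and write $\Omega=[a,b]\setminus E$. Then $E$ is null and $T(0)<\infty$.

**LEMMA 2.1.** *There are positive $C^\infty$ functions $f$ and $\eta$ on $\Omega$ such that:*

(a) *$f(t)\to\infty$ as $d(t)\to0$;*

(b) *$\int_a^b\theta(f)\,dt\le I(E)+\varepsilon$ and $\int_a^bf\,dt\le\int_a^bV(d)\,dt+\varepsilon$;*

(c) *$\eta\le\min\{1,f/3\}$ and $\int_a^b\eta\,dt\le1$;*

(d) *$|\dot f(t)|+3|\dot\eta(t)|+2\eta(t)^2\le\varphi(v)$ whenever $t\in\Omega$ and $|v-f(t)|\le3\eta(t)$.*

PROOF. For $0<\kappa<1$ set $f_0=V(\kappa d)$ on $R\setminus E$. This function satisfies (a). Each gap splits into one or two intervals on which $d$ is the distance to an endpoint. For any measurable $g\ge0$,
$$\int_0^\ell g(\kappa s)\,ds\le\kappa^{-1}\int_0^\ell g(s)\,ds.$$
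Summing over these intervals gives $\int\theta(f_0)\le\kappa^{-1}I(E)$ and $\int f_0\le\kappa^{-1}\int V(d)$. The last integral is finite because $\theta$ is superlinear. Fix $\kappa$ so that $f_0$ satisfies (b) with $\varepsilon/2$ in place of $\varepsilon$.

We have $V'=-\varphi(V)$ on $(0,T(0))$ and $V=0$ on $[T(0),\infty)$. Hence $f_0$ is locally Lipschitz, with $|\dot f_0|\le\kappa\varphi(f_0)$ a.e.

Let $\{\chi_i\}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. Near the support of $\chi_i$, let $f_i$ be a mollification of $f_0$ plus a positive constant. Then $f=\sum\chi_if_i$ is smooth and positive, and
$$\dot f=\sum\chi_i\dot f_i+\sum\dot\chi_i(f_i-f_0).$$
Given a positive continuous function $\delta$ on $\Omega$, we can take the radii of mollification and the added constants so small that
$$|f-f_0|<\delta,\qquad|\dot f|<\kappa\varphi(f_0)+\delta.$$
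Since $\kappa<1$ and $\theta,\varphi$ are continuous, a sufficiently small $\delta$ gives (a), (b) and $|\dot f|<\varphi(f)$ on $\Omega$.

The last inequality is strict. So there is a positive continuous $\delta_1$ on $\Omega$ such that (c) and (d) hold whenever $0<\eta<\delta_1$ and $|\dot\eta|<\delta_1$. Take $\eta=\sum\varepsilon_i\chi_i$ with sufficiently small $\varepsilon_i>0$. $\square$

We define the reference arc and a new time variable by
$$u(t):=\int_a^tf(s)\,ds,\qquad\tau(t):=\int_a^t\eta(s)\,ds.$$
The function $\tau$ is strictly increasing, has Lipschitz constant at most $1$, and takes values in $[0,1]$.

2.3. *Construction of the auxiliary Lagrangians.* We start from Lagrangians for which every straight line is an extremal. The integral formula used for them is classical and goes back to Darboux [8].

Fix a $C^\infty$ probability density $\rho(c,e)$ with compact support in $(\frac43,\frac53)\times(-\frac13,\frac13)$. On this support, $1<c+e\tau<2$ for all $\tau\in[0,1]$. For $(\tau,\sigma,q)\in[0,1]\times R^2$ put
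$$\Lambda^\pm(\tau,\sigma,q):=\int\big(\pm(e-q)\big)_+\,\rho(\sigma-e\tau,e)\,de,$$
$$X(\tau,\sigma):=\iint_{c+e\tau>\sigma}\rho(c,e)\,dc\,de.$$

**LEMMA 2.2.** *These functions are $C^\infty$ and nonnegative, and:*

(a) *$\Lambda^\pm=0$ unless $1<\sigma<2$ and $\pm q<1$;*

(b) *$\Lambda^\pm_{qq}=\rho(\sigma-q\tau,q)$ and $|\Lambda^\pm_\sigma|+|\Lambda^\pm_q|\le C(1+|q|)$;*

(c) *$X=1$ for $\sigma\le1$, $X=0$ for $\sigma\ge2$, and $\Lambda^\pm\ge\pm(X_\tau+qX_\sigma)$;*

(d) *$\Lambda^\pm_\sigma-\Lambda^\pm_{q\tau}-q\Lambda^\pm_{q\sigma}=0$.*

PROOF. Smoothness of $\Lambda^\pm$ follows from the substitution $e=q\pm s$. The location of the support and direct differentiation give (a), (b), and the smoothness and values of $X$. The rest of (c) follows from
$$X_\tau+qX_\sigma=\int(e-q)\rho(\sigma-e\tau,e)\,de=\Lambda^+-\Lambda^-.$$
With $\rho_c$ evaluated at $(\sigma-e\tau,e)$, we have
$$\Lambda^+_\sigma=\int_q^\infty(e-q)\rho_c\,de,\qquad\Lambda^+_{q\tau}=\int_q^\infty e\rho_c\,de,\qquad\Lambda^+_{q\sigma}=-\int_q^\infty\rho_c\,de.$$
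This proves (d) for $\Lambda^+$. The operator in (d) annihilates $X_\tau+qX_\sigma$, so (d) holds for $\Lambda^-$ too. $\square$

We now transplant these Lagrangians so that the relevant lines become a thin pencil of curves through a point of the graph of $u$. Let $t_0\in E$, and let $t^-\le t_0\le t^+$ be points of $E\cup\{a,b\}$. We require $t^-<t_0$ unless $t_0=a$, and $t^+>t_0$ unless $t_0=b$. Put
$$\zeta(t):=\tau(t)-\tau(t_0),$$
so that $|\zeta|\le1$ and $\zeta$ has the sign of $t-t_0$.

For $t\in[t^-,t^+]\cap\Omega$, introduce coordinates $(\sigma,q)$ in place of $(x,v)$ by
$$x=u(t)-\zeta(t)\sigma,\qquad v=f(t)-\eta(t)\big(\sigma+\zeta(t)q\big).\tag{2.4}$$
For these $t$ define
$$P(t,x,v):=\eta(t)\,\Lambda^\pm(\tau(t),\sigma,q),$$
where $\pm$ is the sign of $t-t_0$. For all other $t\in[a,b]$ put $P=0$.

**PROPOSITION 2.1.** *The function $P$ has the following properties.*

(a) *$P$ is $C^\infty$ on $[a,b]\times R^2$, with $P\ge0$ and $P_{vv}\ge0$. It vanishes when $x=u(t)$ and when $v\le0$.*

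(b) *$|\mathcal BP|\le\varphi(|v|)P_{vv}$.*

(c) *For $(t,x)$ in a compact subset of $\Omega\times R$, one has $|P_x|\le C(1+|v|)$.*

(d) *Let $y$ be an arc that agrees with $u$ at $t^-$ and $t^+$ and satisfies $\int_a^bP(t,y,\dot y)\,dt<1$. Then $y(t_0)=u(t_0)$, and $t_0$ is a singular point of $y$.*

PROOF. Each gap is either contained in $[t^-,t^+]$ or disjoint from it. Hence $P$ is $C^\infty$ on $\Omega\times R^2$. If $P\ne0$, Lemma 2.2(a) gives $1<\sigma<2$ and $\zeta q<1$. Thus $x\ne u(t)$ and
$$v>f(t)-3\eta(t)\ge\max\{0,f(t)-3\}.$$
By Lemma 2.1(a), $P$ therefore vanishes on a neighbourhood of each point of $E\times R^2$. So $P$ is $C^\infty$ everywhere.

For $t\in[t^-,t^+]\cap\Omega$ we calculate, omitting the superscript on $\Lambda$,
$$P_v=-\frac{\Lambda_q}{\zeta},\qquad P_{vv}=\frac{\Lambda_{qq}}{\eta\zeta^2},\qquad P_x=-\frac{\eta\Lambda_\sigma}{\zeta}+\frac{\eta\Lambda_q}{\zeta^2}.\tag{2.5}$$
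Together with Lemma 2.2(b), this completes the proofs of (a) and (c).

For (b) it suffices to consider a point $(t,x,v)$ with $t\in[t^-,t^+]\cap\Omega$. Let $(\sigma,q)$ be its coordinates, and set $c=\sigma-q\tau(t)$. Keeping $c$ and $q$ fixed, consider the curve $z=u-\zeta\,(c+q\tau)$ near $t$. It satisfies $z(t)=x$ and $\dot z(t)=v$, and the coordinates of $(z,\dot z)$ are $(c+q\tau,q)$. By (2.5) and Lemma 2.2(d), along this curve
$$P_x-\frac d{dt}P_v=-\frac\eta\zeta\big(\Lambda_\sigma-\Lambda_{q\tau}-q\Lambda_{q\sigma}\big)=0.$$
Hence, at the given point,
$$\mathcal BP=P_{vv}\,\ddot z=P_{vv}\big(\dot f-\dot\eta\,(\sigma+\zeta q)-2\eta^2q\big).$$
If $P_{vv}=0$ there is nothing more to prove. Otherwise $1<\sigma<2$ and $|q|<1$, so that $|\sigma+\zeta q|\le3$ and $|v-f|\le3\eta$. Lemma 2.1(d) then gives (b).

To prove (d), put $\sigma(t)=(u(t)-y(t))/\zeta(t)$ and $h(t)=X(\tau(t),\sigma(t))$. Both functions are locally absolutely continuous on $[t^-,t^+]\setminus\{t_0\}$. Almost everywhere $\dot\sigma=\eta q$, where $q$ is the second coordinate of $(y,\dot y)$. Lemma 2.2(c) therefore gives
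$$\pm\dot h\le P(t,y,\dot y)\quad\text{a.e.}$$
If $t^+>t_0$, then $\sigma(t^+)=0$ and $h(t^+)=1$. For $t_0<t\le t^+$ it follows that
$$1-h(t)\le\int_t^{t^+}P(s,y,\dot y)\,ds<1.$$
Integration from $t^-$ gives the same conclusion for $t^-\le t<t_0$. Thus $h>0$, and so $\sigma<2$, on $[t^-,t^+]\setminus\{t_0\}$.

This says that $u-y<2\zeta$ to the right of $t_0$ and $u-y>2\zeta$ to the left. If $t_0\in(a,b)$, continuity gives $y(t_0)=u(t_0)$. If $t_0$ is $a$ or $b$, this equality holds by assumption. Finally, since $0<\zeta(t)/(t-t_0)\le1$,
$$\frac{y(t)-y(t_0)}{t-t_0}\ge\frac{u(t)-u(t_0)}{t-t_0}-2.$$
The right side tends to $+\infty$ as $t\to t_0$, by Lemma 2.1(a). $\square$

2.4. *End of the proof.* List without repetition, as $t_1,t_2,\dots$, the points of $E$ that are endpoints of gaps. They are dense in $E$, because $E$ has empty interior.

Let $t_j^-$ and $t_j^+$ be the nearest points of $\{a,b,t_1,\dots,t_{j-1}\}$ strictly to the left and to the right of $t_j$. If $t_j=a$ put $t_j^-=a$, and if $t_j=b$ put $t_j^+=b$. Let $P_j$ be the function of Proposition 2.1 for $(t_j^-,t_j,t_j^+)$. Set
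$$K:=I(E)+\varepsilon+\Gamma,\qquad L(t,x,v):=\theta(v)+K\sum_jP_j(t,x,v),$$
and take $A=0$, $B=u(b)$.

*The hypotheses.* Fix a gap. Once all its endpoints in $E$ have been listed, no later interval $[t_j^-,t_j^+]$ meets it. So only finitely many $P_j$ are nonzero over each gap. Also, every $P_j$ vanishes where $v\le f(t)-3$, so the whole sum vanishes near each point of $E\times R^2$. Hence $L$ is $C^\infty$. Clearly $L\ge\theta$ and $L_{vv}\ge\theta''>0$. Since $\mathcal B\theta=0$, Proposition 2.1(b) gives
$$|\mathcal BL|\le\varphi(|v|)\,(L_{vv}-\theta'')<\varphi(|v|)L_{vv}.\tag{2.6}$$
Thus (H1)–(H3) hold.

*The cost.* Each $P_j$ vanishes along $u$. Therefore every solution $x$ satisfies
$$J(x)\le J(u)=\int_a^b\theta(f)\,dt\le I(E)+\varepsilon=K-\Gamma.$$

*The singular set.* Let $y$ be admissible with $J(y)<K$. Then $\int P_j(t,y,\dot y)\,dt<1$ for every $j$. By induction on $j$, Proposition 2.1(d) shows that $y(t_j)=u(t_j)$ and that $t_j$ is singular for $y$. Singular sets are closed, so the singular set of $y$ contains $E$. This applies to every solution. It also shows that every admissible Lipschitz arc costs at least $K$, which proves (c).

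On a compact interval contained in $\Omega$, a solution $x$ minimizes for its own boundary values. By Proposition 2.1(c), $L_x(t,x,\dot x)$ is summable there. So $x$ is Lipschitz on that interval, by (R2). This proves (a).

*The total variation.* Given a solution $x$, define the admissible nondecreasing arc
$$y(t)=\min\Big\{B,\max_{a\le s\le t}x(s)\Big\}.$$
On $\{y=x\}$ we have $\dot y=\dot x$ a.e. On the open set $\{y\ne x\}$ the arc $y$ is locally constant, and there
$$L(t,y,\dot y)=\theta(0)\le L(t,x,\dot x),$$
with strict inequality unless $\dot x=0$. Minimality of $x$ forces $\dot x=\dot y$ a.e. Thus $x$ is nondecreasing, and $\int|\dot x|=B=\int f$. Lemma 2.1(b) now completes the proof of (b), and of the theorem. $\square$

REMARK. If the second inequality in (b) is omitted, $L$ can be taken real-analytic. Extend $L$ to a $C^2$ function on $R^3$, and fix $\varepsilon'>0$ with $2\varepsilon'(b-a)<\min\{\varepsilon,\Gamma/2\}$. By Whitney's theorem [15], $L+\varepsilon'$ can be approximated by an analytic function $\tilde L$, together with its derivatives up to order two, to within any positive continuous error. Since (2.6) is strict, we can retain (H1) and (H3) and arrange that
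$$L\le\tilde L\le L+2\varepsilon',\qquad|\tilde L_x-L_x|\le1.$$
Solutions for $\tilde L$ then satisfy $J(x)<K$. The argument above applies to them, with $2\varepsilon$ and $\Gamma/2$ in place of $\varepsilon$ and $\Gamma$.

## 3. Lagrangians of standard growth.

The examples of §2 owe their singularities to the Lavrentiev phenomenon. We now fix $p>1$ and consider the conditions

- (H4) $C^{-1}\langle v\rangle^p\le L(t,x,v)\le C\langle v\rangle^p$;
- (H5) $C^{-1}\langle v\rangle^{p-2}\le L_{vv}(t,x,v)\le C\langle v\rangle^{p-2}$ (used only for $n=1$).

Under (H1) and (H4), $J$ is continuous on $W^{1,p}$ and infinite outside it, so that phenomenon cannot occur. The bound on the Bernstein function will be
$$|F(t,x,v)|\le C\langle v\rangle^{m+1}\quad\text{for all }(t,x,v).\tag{3.1}$$
In this section the constants in these three conditions may depend on the Lagrangian.

3.1. *Statement of the result.*

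**THEOREM 3.1.** *Let $p>1$ and $m>0$, and let $E\subset[a,b]$ be nonempty and closed. The following are equivalent.*

(i) *$E$ is the singular set of a solution to a problem* (P)*, in some dimension $n$, satisfying* (H1)*,* (H4) *and* (3.1).

(ii) *$\overline{\dim}_BE<1-p/m$.*

(iii) *$E$ is the singular set of the unique solution to a problem* (P) *with $n=1$ whose Lagrangian is $C^\infty$ and satisfies* (H4)*,* (H5) *and* (3.1).

Thus the dimension $1-p/m$, which is attained in Corollary 2, is approached but not attained under standard growth. Taking $p=2$ and a self-similar Cantor set of small dimension, we obtain:

**COROLLARY 3.1.** *For every $\varepsilon>0$ there is a scalar $C^\infty$ Lagrangian of quadratic growth, with $L_{vv}$ between two positive constants and $|F|\le C\langle v\rangle^{3+\varepsilon}$, for which some problem* (P) *has a unique solution whose singular set has positive Hausdorff dimension.*

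For $\varepsilon=0$ all solutions are smooth, by [5, Corollary 3.4].

3.2. *The restriction on the dimension.* Clearly (iii) implies (i). To see that (i) implies (ii), compare the solution $x$ on an interval $Q\subset[a,b]$ with the affine arc having the same endpoints. By (H4) and Jensen's inequality,
$$\frac1{|Q|}\int_Q\langle\dot x\rangle^p\,dt\le C\Big(\frac1{|Q|}\int_Q\langle\dot x\rangle\,dt\Big)^p.$$
Gehring's lemma [10] states that a nonnegative $L^p$ function satisfying such an inequality on all subintervals of $[a,b]$ belongs to $L^{p_1}(a,b)$ for some $p_1>p$.

On the other hand, (2.1) gives $1+|\dot x|\ge C^{-1}d^{-1/m}$. Hence $d^{-p_1/m}$ is summable, and (2.2) yields
$$\overline{\dim}_BE\le1-p_1/m<1-p/m.$$

3.3. *Construction of a Lagrangian from a weight.* We use weights satisfying Muckenhoupt's $A_1$ condition:
$$\frac1{|Q|}\int_Qw\,dt\le C\inf_Qw\quad\text{for every compact interval }Q\subset R.\tag{3.2}$$

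**PROPOSITION 3.1.** *Let $E\subset[a,b]$ be a nonempty closed null set. Let $w:R\to[1,\infty]$ satisfy* (3.2)*, be finite and $C^\infty$ off $E$, equal $\infty$ on $E$, and tend to $\infty$ as $d(t)\to0$. Put*
$$u(t)=\int_a^tw(s)^{1/p}\,ds.$$
*Then there is a scalar $C^\infty$ Lagrangian satisfying* (H4) *and* (H5) *for which $u$ is the unique solution to* (P) *with $A=0$, $B=u(b)$. If moreover $m>p$ and*
$$w\ge C^{-1}d^{-p/m},\qquad|\dot w|\le Cw/d\quad\text{on }R\setminus E,\tag{3.3}$$
*then this Lagrangian satisfies* (3.1).

PROOF. We embed $u$ in a field of curves and build $L$ so that the field is calibrated, as in [7, 11]. To control the field and its potential quantitatively, we define both by averaging, in the manner of the Beurling–Ahlfors extension [3]. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

*Step 1: the field.* Put $f=w^{1/p}$ and $W(t)=\int_a^tw$. Fix a $C^\infty$ probability density $k$ supported in $[1,2]$. For $(t,r)\in R^2$ define
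$$U(t,r)=\int k(\lambda)\,u(t+\lambda r)\,d\lambda,\qquad Z(t,r)=\int k(\lambda)\,W(t+4\lambda r)\,d\lambda.$$
These functions are continuous. They are $C^\infty$ off $E\times\{0\}$: for $r\ne0$ they are convolutions with smooth kernels, and $u,W$ are smooth off $E$. Differentiating under the integral, we find
$$1\le U_t\le U_r\le2U_t,\qquad4Z_t\le Z_r\le8Z_t.$$
Set
$$\psi:=U_t,\qquad\omega:=Z_t,\qquad\pi:=Z_r/U_r.$$

Let $Q=[t-8|r|,t+8|r|]$. The quantities $\psi$ and $\omega$ are averages of $f$ and $w$ over parts of $Q$. For $r\ne0$ they are at most constant multiples of the uniform averages over $Q$. Hence (3.2) and Hölder's inequality give
$$\psi\asymp\inf_Qf,\qquad\omega\asymp\psi^p,\qquad\pi\asymp\psi^{p-1},\qquad\frac\pi8\le\frac\omega\psi\le\frac\pi2.\tag{3.4}$$
These relations also hold for $r=0$ and $t\notin E$, where $\psi=f(t)$ and $\omega=w(t)$.

For $r_2>r_1$ we have $U(t,r_2)-U(t,r_1)\ge r_2-r_1$. So the equation $x=U(t,r)$ defines a continuous function $r(t,x)$ on $R^2$, which vanishes exactly on the graph of $u$. It is $C^\infty$ off the compact set
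$$S:=\{(t,u(t)):t\in E\}.$$
We may thus regard $\psi,\omega,\pi$ as functions of $(t,x)\notin S$. By (3.4), $\psi\to\infty$ as $(t,x)$ approaches $S$.

The function $\Phi(t,x):=Z(t,r(t,x))$ is continuous, and $\Phi(t,u(t))=W(t)$. Off $S$, differentiation of $\Phi(t,U(t,r))=Z(t,r)$ gives
$$\Phi_t+v\Phi_x=\omega+\pi(v-\psi)\quad\text{for all }v.\tag{3.5}$$

*Step 2: the Lagrangian.* Let $\theta(v)=\langle v\rangle^p$. Mollify $(s-\frac13)_+$ and $(s-\frac{15}{16})_+$ with an even kernel of radius less than $\frac1{16}$. This gives nonnegative convex $C^\infty$ functions $\gamma_1,\gamma_2$ that vanish for $s\le\frac14$. For $s\ge1$ they equal $s-\frac13$ and $s-\frac{15}{16}$ respectively.

For a constant $K>0$ put
$$M=K\pi-\theta'(\psi),\qquad N=\frac{K\omega-\theta(\psi)}{\psi},$$
$$G_1=\tfrac{48}{29}\big(N-\tfrac1{16}M\big),\qquad G_2=\tfrac{48}{29}\big(\tfrac23M-N\big).$$
By (3.4),
$$N-\tfrac1{16}M\ge\tfrac1{16}K\pi-\theta(\psi)/\psi,\qquad\tfrac23M-N\ge\tfrac16K\pi-\tfrac23\theta'(\psi).$$
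Since $\psi\ge1$, both $\theta(\psi)/\psi$ and $\theta'(\psi)$ are at most $C\pi$. We can therefore fix $K$ so that $0\le G_i\le C\psi^{p-1}$.

Define $L=\theta(v)+R$, where
$$R(t,x,v)=\psi\sum_{i=1}^2G_i\,\gamma_i(v/\psi)\quad\text{for }(t,x)\notin S,$$
and $R=0$ for $(t,x)\in S$.

The term $R$ vanishes unless $v>\psi/4$. It therefore vanishes near every point $(t,x,v)$ with $(t,x)\in S$, and $L$ is $C^\infty$. Where $v>\psi/4$ we have $0\le R\le C\psi^{p-1}v\le Cv^p$, which gives (H4). Also $0\le R_{vv}\le C\psi^{p-2}$, and $R_{vv}=0$ unless $\psi/4\le v\le\psi$. This gives (H5).

*Step 3: minimality.* We have $G_1+G_2=M$ and $\frac23G_1+\frac1{16}G_2=N$. Hence $L=K\omega$ and $L_v=K\pi$ at $v=\psi$. By strict convexity and (3.5), off $S$,
$$L(t,x,v)\ge K(\Phi_t+v\Phi_x),\quad\text{with equality only for }v=\psi(t,x).\tag{3.6}$$
Moreover $L(t,u,\dot u)=Kw$ a.e.

Let $y\ne u$ be admissible with $J(y)<\infty$, and let $(s_1,s_2)$ be a component of $\{y\ne u\}$. On this interval the graph of $y$ avoids $S$. Integrate (3.6) over compact subintervals and pass to the limit, using the continuity of $\Phi$. This gives
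$$\int_{s_1}^{s_2}L(t,y,\dot y)\,dt\ge K\big(W(s_2)-W(s_1)\big)=\int_{s_1}^{s_2}L(t,u,\dot u)\,dt.$$
Equality would force $\dot y=\psi(t,y)$ a.e. on $(s_1,s_2)$. Since $r_t+\psi r_x=0$, the function $r(t,y(t))$ would then be constant there. This is impossible, because it is nonzero inside the interval and tends to zero at the ends.

So the inequality is strict on every component. On $\{y=u\}$ we have $\dot y=\dot u$ a.e. Therefore $J(y)>J(u)$.

*Step 4: the Bernstein function.* Assume (3.3), and put $\delta=d(t)+|r|$. We claim that, in the variables $(t,r)$,
$$|\nabla^2U|\le C\psi/\delta,\qquad|\nabla^2Z|\le C\psi^p/\delta.\tag{3.7}$$

Suppose first that $|r|\le d(t)/16$. Then $d\ge d(t)/2\ge\delta/4$ on $Q$, so $|\dot f|\le Cf/\delta$ and $|\dot w|\le Cw/\delta$ there. Differentiating twice under the integrals gives (3.7).

Otherwise $\delta\le17|r|$. Each first derivative of $U$ has the form
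$$\frac1{|r|}\int k_1\Big(\frac{s-t}r\Big)f(s)\,ds,$$
where $k_1$ is a fixed smooth function supported in $[1,8]$. The same holds for $Z$, with $w$ in place of $f$. Differentiating the kernel bounds the second derivatives by $Cr^{-2}\int_Qf$ and $Cr^{-2}\int_Qw$. Now (3.2) and (3.4) give (3.7).

On $Q$ we have $d\le8\delta$. So (3.3) and (3.4) imply $\delta^{-1}\le C\psi^m$. From (3.7) and the definition of $G_i$ we obtain, still in the variables $(t,r)$,
$$|\nabla\psi|\le C\psi^{m+1},\qquad|\nabla G_i|\le C\psi^{p+m-1}.$$
Differentiation in $x$ at fixed $t$ is $U_r^{-1}\partial_r$. Differentiation in $t$ at fixed $x$ is $\partial_t-(U_t/U_r)\partial_r$. Hence, in the variables $(t,x)$,
$$|\psi_t|+\psi|\psi_x|\le C\psi^{m+1},\qquad|(G_i)_t|+\psi|(G_i)_x|\le C\psi^{p+m-1}.\tag{3.8}$$

Write $s=v/\psi$, and let $z$ stand for $t$ or $x$. Then
$$R_x=\sum_i\Big[(G_i)_x\,\psi\gamma_i(s)+G_i\psi_x\big(\gamma_i(s)-s\gamma_i'(s)\big)\Big],$$
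$$R_{vz}=\sum_i\Big[(G_i)_z\,\gamma_i'(s)-G_i\,s\gamma_i''(s)\,\psi_z/\psi\Big].$$
The functions $\gamma_i'$, $\gamma_i-s\gamma_i'$ and $s\gamma_i''$ are bounded, and $\psi\gamma_i(s)\le|v|$. Every term vanishes unless $\psi\le4v$. Since $p+m-2>0$, (3.8) yields
$$|\mathcal BL|\le|R_x|+|R_{vt}|+|vR_{vx}|\le C\langle v\rangle^{p+m-1}.$$
Division by $L_{vv}\ge C^{-1}\langle v\rangle^{p-2}$ gives (3.1). $\square$

3.4. *Choice of the weight.* We now prove that (ii) implies (iii) in Theorem 3.1. Under (ii) we have $m>p$, and $E$ is null. Choose $\xi$ and $\beta$ with
$$\overline{\dim}_BE<\xi,\qquad\xi+p/m<\beta<1.$$
For each $j\ge0$ there is a set $E_j\subset E$ of at most $C2^{j\xi}$ points such that every point of $E$ lies within $2^{-j}$ of $E_j$. Define
$$w(t):=1+\sum_{j\ge0}2^{-j(\beta-p/m)}\sum_{s\in E_j}|t-s|^{-\beta}.$$
The coefficients in this double sum have finite total. Hence $w$ is locally summable, is $C^\infty$ off $E$, and satisfies $|\dot w|\le w/d$ there.

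The function $|t|^{-\beta}$ satisfies (3.2). Indeed, let $h=\max_Q|t|$, so that its infimum on $Q$ is $h^{-\beta}$. If $|Q|\ge h/2$, its average on $Q$ is at most $4h^{-\beta}/(1-\beta)$. Otherwise $|t|\ge h/2$ on $Q$, and the average is at most $2h^{-\beta}$. Condition (3.2) with a fixed constant is preserved by translations and positive linear combinations. So $w$ satisfies it.

If $d(t)\le2^{-j}$, some $s\in E_j$ has $|t-s|\le2^{1-j}$, and therefore
$$w(t)\ge2^{-\beta}\,2^{jp/m}.$$
Together with $w\ge1$, this shows that $w=\infty$ on $E$ and $w\ge C^{-1}d^{-p/m}$ off $E$.

All the hypotheses of Proposition 3.1 hold, including (3.3). The resulting solution has derivative $w^{1/p}$, so its singular set is $E$. This completes the proof of Theorem 3.1. $\square$

We note finally that the restriction on $E$ in Theorem 3.1 disappears if the bound on $F$ is dropped. For coercivity of power type, this gives a version of Gratwick's theorem [11] with two-sided bounds on $L$ and $L_{vv}$.

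**COROLLARY 3.2.** *Let $p>1$. Every nonempty closed null set $E\subset[a,b]$ is the singular set of the unique solution to a scalar problem* (P) *whose Lagrangian is $C^\infty$ and satisfies* (H4) *and* (H5).

PROOF. Choose $\delta_j\downarrow0$ so that the measures of the sets $\{d<\delta_j\}$ have finite sum. The function $h=\sum_j(1-d/\delta_j)_+$ is summable on $R$, is continuous off $E$, and tends to $\infty$ as $d\to0$.

Let $h^*$ be its centred Hardy–Littlewood maximal function. Then $h^*=\infty$ on $E$ and $h^*\ge h$ off $E$. Near any point outside $E$, the averages of $h$ over $[t-r,t+r]$, $r>0$, form a bounded equicontinuous family of functions of $t$. So $h^*$ is finite and continuous off $E$.

By a theorem of Coifman and Rochberg [6], the square root of an almost everywhere finite maximal function is an $A_1$ weight. Thus $w_0=1+(h^*)^{1/2}$ satisfies (3.2), its infimum and essential infimum being equal by continuity. Choose $w$, smooth off $E$, with $w_0\le w\le2w_0$, and apply the first assertion of Proposition 3.1. $\square$

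## REFERENCES

1. J. M. Ball and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal. **90** (1985), 325–388.
2. S. Bernstein, *Sur les équations du calcul des variations*, Ann. Sci. École Norm. Sup. (3) **29** (1912), 431–485.
3. A. Beurling and L. Ahlfors, *The boundary correspondence under quasiconformal mappings*, Acta Math. **96** (1956), 125–142.
4. F. H. Clarke and P. D. Loewen, *Variational problems with Lipschitzian minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire **6** (1989), suppl., 185–209.
5. F. H. Clarke and R. B. Vinter, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73–98.
6. R. R. Coifman and R. Rochberg, *Another characterization of BMO*, Proc. Amer. Math. Soc. **79** (1980), 249–254.
7. M. Csörnyei, B. Kirchheim, T. C. O'Neil, D. Preiss and S. Winter, *Universal singular sets in the calculus of variations*, Arch. Rational Mech. Anal. **190** (2008), 371–424.
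8. G. Darboux, *Leçons sur la théorie générale des surfaces*, Vol. 3, Gauthier-Villars, Paris, 1894.
9. A. M. Davie, *Singular minimisers in the calculus of variations in one dimension*, Arch. Rational Mech. Anal. **101** (1988), 161–177.
10. F. W. Gehring, *The $L^p$-integrability of the partial derivatives of a quasiconformal mapping*, Acta Math. **130** (1973), 265–277.
11. R. Gratwick, *Singular sets and the Lavrentiev phenomenon*, Proc. Roy. Soc. Edinburgh Sect. A **145** (2015); arXiv:1503.06694.
12. B. Manià, *Sopra un esempio di Lavrentieff*, Boll. Un. Mat. Ital. **13** (1934), 147–153.
13. M. Nagumo, *Über die Differentialgleichung $y''=f(x,y,y')$*, Proc. Phys.-Math. Soc. Japan (3) **19** (1937), 861–866.
14. M. A. Sychev, *Examples of scalar regular variational problems that are unsolvable in the classical sense and satisfy standard growth conditions*, Sibirsk. Mat. Zh. **37** (1996), 1380–1396.
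15. H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. **36** (1934), 63–89.
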